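# Limits of Robust Output-feedback Control of Stochastic Systems with Strong Non-triangular Diffusion and Unknown Time-varying Sensor Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Song and Lv study output-feedback stabilization in probability of integrator chains with non-triangular drift, triangular diffusion and an uncertain sensor. We determine how far the condition on the diffusion can be relaxed when the noise intensity is arbitrary. Controllers are deterministic, causal and well posed, and the uncertain terms are arbitrary adapted processes within their bounds. For order $n\ge4$, not a single non-triangular entry can be added. If one diffusion term may depend on one later state with large enough intensity, every output-feedback controller has an almost surely unbounded trajectory. This holds however small the positive bounds on the drift and the sensitivity error are. For $n=2,3$, the same holds with one possible exception, the dependence of the first diffusion term on the second state. With an uncertain sensor on every state, the limit moves by exactly one superdiagonal, counting the input as state $n+1$. A decentralized event-triggered controller with a dwell time attains this limit under weak coupling, and each added sensor is necessary.

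## I. Introduction

Output-feedback designs for stochastic nonlinear systems usually assume a triangular structure, in which the drift and diffusion of the $k$th equation are bounded in terms of the first $k$ states [2]. Under linear growth, high gain then dominates uncertainty of any size. This approach survives an unknown time-varying sensor sensitivity, in both deterministic [3] and stochastic [4] systems.

Sun, Song and Lv [1] consider interconnected systems of this kind with event-triggered communication, and aim at global asymptotic stability in probability. They let the drift be non-triangular. Their Assumption 2 keeps the diffusion triangular, with no restriction on its intensity. We ask whether that assumption can be relaxed as well.

Limits on multiplicative noise are well understood for mean-square stability [5]–[7]. They do not answer the question, because tolerance to such noise depends on the notion of stability [8]. Designs for control-dependent diffusion and for pure-feedback systems appear in [9], [10]. The closest impossibility results known to us concern a scalar discrete-time plant with multiplicative observation noise [11], and deterministic plants that grow superlinearly in unmeasured states [12]. Neither covers a continuous-time plant of linear growth, where the controller may act arbitrarily fast.

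We prove that, against deterministic controllers and adapted uncertainty of arbitrary intensity, triangular diffusion is necessary for output feedback when $n\ge4$. There are three difficulties. (i) *The noise alone need not be an obstruction.* Dependence on the next state is tolerable when all states are sensed, so the proof must use the controller's lack of information. (ii) *Zero crossings are measured exactly.* A multiplicative sensor error hides nothing there. We find a time window away from the crossings in which the controller has to supply enough noise. (iii) *Noise on the measured state is visible.* Here we use it to push the output away from zero, where the sensor error conceals a disturbance of $x_3$ or $x_4$.

As in the work of Xie and Guo [13], the harmful uncertainty is built along the closed-loop trajectory. No result of [1] is used in the proofs.

## II. Problem Formulation and Preliminaries

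Consider one subsystem of order $n\ge2$:
$$
dx_k=(x_{k+1}+f_k)\,dt+\phi_k^Tdw\quad(1\le k\le n),\qquad y_k=\theta_kx_k\quad(k\in\mathcal M).\tag{1}
$$
Here $x_{n+1}=u$, and $w$ is a standard Wiener process of dimension at least two. The sensor set $\mathcal M$ contains $1$, and *output feedback* means $\mathcal M=\{1\}$. Interconnections are added in Section V. Impossibility results for (1) carry over to networks, since the couplings may vanish.

Write $\check x_k=(x_1,\dots,x_k)$. A *pattern* $\mathcal S$ is a set of pairs $(k,j)$ with $1\le k<j\le n+1$. The processes $f_k,\phi_k,\theta_k$ are progressively measurable and satisfy the following bounds, with known $h,\ell>0$ and $\bar\theta\in(0,1)$.

**Assumption 1.** $|f_k|\le h\|\check x_k\|$.

**Assumption 2.** $\|\phi_k\|\le\ell\big(\|\check x_k\|+\sum_{j:(k,j)\in\mathcal S}|x_j|\big)$.

**Assumption 3.** $|\theta_k-1|\le\bar\theta$.

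The diffusion condition of [1] corresponds to $\mathcal S=\emptyset$. Let $\mathcal S_1=\{(k,k+1):1\le k\le n\}$.

A *controller* is a deterministic, measurable, causal map from measurement paths to locally square-integrable inputs. We require it to be well posed in the following sense. When $\theta\equiv1$ and $f,\phi$ are admissible continuous functions of $(x,u)$, the loop has a solution after every measurement history and from every state. For $f_k=hx_k$ and $\phi=0$, this solution is global and measurable in those data. Sampled controllers and globally Lipschitz dynamic controllers are examples.

A *trajectory* is a weak solution for some admissible uncertainty. Finite escape counts as unboundedness. A controller *stabilizes* if all trajectories converge to zero almost surely and, for each $r>0$, $\mathbb P(\sup_t\|x\|>r)\to0$ uniformly as $x(0)\to0$. A pattern is *tolerable* if a stabilizing controller exists for each choice of $h$ and $\ell$. Our aim is to find the tolerable patterns.

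We need three lemmas.

**Lemma 1.** Let $k\ge2$ and $\dot g_j=g_{j+1}$ on $[0,t_1]$ for $1\le j\le k$. Suppose that $g_{k+1}\in L^2$, $g_k\ge\frac12$ and $\int_0^{t_1}|g_{k+1}|\,dt\ge\frac12$. For each $R\ge1$ there is an interval $I\subset[0,t_1]$ such that
$$
\min_I|g_j|\ge R|I|^{k-j}\quad(j<k),\qquad \int_Ig_{k+1}^2\,dt\ge\frac1{192k^5Rt_1}.
$$

*Proof.* See Appendix I.

**Lemma 2.** There is an absolute constant $c>0$ with the following property. For a Brownian motion $B$ and any $\tau>0$, with probability at least $\frac12$, every interval $I\subset[0,\tau]$ satisfies $\max_IB-\min_IB\ge c\sqrt\tau\,(|I|/\tau)^{2/3}$.

*Proof.* This is a weak form of a result in [14]. See Appendix II.

**Lemma 3.** The empty pattern is tolerable by output feedback for every $\bar\theta<1$.

*Proof.* This is a version of the domination argument in [3], [4]. See Appendix III.

**Remark 1.** In [1], $\phi_k$ is a function of the state and $\theta$ is a function of time. The Lyapunov estimates there use only pointwise bounds, so a guarantee obtained in that way covers adapted uncertainty too. Theorems 2 and 3 use this freedom: their uncertainty depends on the past and on the controller. All our counterexamples use the drift $f_k=hx_k$, which satisfies Assumption 1 of [1] with gain $h$.

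## III. An Obstruction under Arbitrary Feedback

We first treat entries above the superdiagonal. For them one known, time-invariant plant defeats every input.

**Theorem 1.** Let $(k,j)\in\mathcal S$ with $m=j-k\ge2$, and suppose $\ell^2(h/2)^{2m-1}>1$. There are admissible continuous functions $f,\phi$ such that, under any adapted input, every solution with $x_k(0)\ne0$ is almost surely unbounded.

*Proof.* Put $a=h/2$, $\gamma=a^{1-m}$, $\zeta_i=x_{k+i-1}/a^{i-1}$ for $1\le i\le m$, and $r=\|(\zeta_2,\dots,\zeta_m)\|$. Define
$$
b=\Big(1-\frac{\zeta_1^2}{r^2}\Big)\frac{|x_j|}{r}\ \text{ if }|\zeta_1|<r,\qquad b=0\ \text{ otherwise},\qquad \sigma=\ell r\sqrt{b\min\{b,4\gamma/\ell^2\}}.
$$
Then $\sigma\le\ell|x_j|$. Also $\sigma^2\le4\gamma r|x_j|$, so $\sigma$ is continuous. Take $f_i=hx_i$ and $\phi_k^Tdw=\sigma\,dw_1$, with no other noise. The drift of $\zeta_i$ is $h\zeta_i+a\zeta_{i+1}$ for $i<m$, and that of $\zeta_m$ is $h\zeta_m+\gamma x_j$.

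On $\zeta\ne0$, define the $C^1$ function
$$
U=\ln r+\tfrac12(\zeta_1^2/r^2-1)\ \text{ if }|\zeta_1|<r,\qquad U=\ln|\zeta_1|\ \text{ otherwise}.
$$
The difference $U-\ln\|\zeta\|$ is bounded. Differentiation gives $\zeta^T\nabla U=1$, $r\|\nabla U\|\le1$ and $|x_j\partial_mU|\le b$. Where $\sigma\ne0$, we also have $\partial_1^2U=r^{-2}\ge(\partial_1U)^2$.

Itô's formula applies by mollification, because $\partial_1^2U$ is locally bounded and $\sigma$ vanishes on $|\zeta_1|=r$. For $Y=e^{-U/2}$ it yields
$$
\mathcal LY\le-\tfrac12Y\Big(h-a-\gamma b+\tfrac14\ell^2b\min\{b,4\gamma/\ell^2\}\Big)\le-\mu Y,\qquad \mu=\tfrac12\Big(\frac h2-\frac{\gamma^2}{\ell^2}\Big)>0.
$$
Thus $e^{\mu t}Y$ is a nonnegative local supermartingale and is almost surely bounded. Hence $\zeta$ never reaches zero, and $\|\zeta\|$ grows exponentially unless the solution escapes first. ∎

## IV. Obstructions under Output Feedback

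### A. Construction in Rounds

Fix a controller and an index $k$ with $x_k(0)\ne0$. We build a trajectory in rounds, with $f_j=hx_j$ throughout. Restart time at the beginning of each round and set
$$
g_j(t)=e^{-ht}x_j(t)/x_k(0),\qquad 1\le j\le n+1.
$$
Then $dg_j=g_{j+1}dt+\sigma_j^Tdw$ and $g_k(0)=1$. Assumption 2 has the same form for $(g,\sigma)$ as for $(x,\phi)$.

It suffices to construct, after every history, a round whose end time $t_e$ satisfies
$$
\mathbb E\,|x_k(t_e)/x_k(0)|^{-1/2}\le\rho\tag{2}
$$
for a fixed $\rho<1$. Indeed, after concatenation, the values of $|x_k|^{-1/2}$ at the ends of the rounds have summable expectations. Therefore $|x_k|\to\infty$ along these times almost surely.

The sensor error enters through one elementary fact:
$$
\hat g\ne0,\quad|g-\hat g|\le\bar\theta|\hat g|/2\quad\Longrightarrow\quad|\hat g/g-1|\le\bar\theta.\tag{3}
$$
In this situation the sensor can report $\hat g$ when the true value is $g$.

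### B. Noise on an Unmeasured State

**Theorem 2.** There is an absolute constant $C_0$ such that the following holds. Let $(k,k+1)\in\mathcal S$, $k\notin\mathcal M$ and $h\ell^2\bar\theta\ge C_0k^5$. For every controller and every initial state with $x_k(0)\ne0$, there is an almost surely unbounded trajectory. This is so even if all other states are sensed.

*Proof.* We construct a round and then verify (2).

*Part I. Construction.* Let $\hat g$ be the closed-loop continuation with no noise and $\theta\equiv1$. It is determined at the start of the round. Put $T=(\ln8)/h$, and let $t_1$ be the exit time of $\hat g_k$ from $(\frac12,4)$, capped at $T$.

If $t_1=T$ or $\hat g_k(t_1)=4$, follow $\hat g$ and end the round at $t_1$. Then $|x_k(t_1)/x_k(0)|\ge4$, so (2) holds with $\rho=\frac12$.

Otherwise $\hat g_k(t_1)=\frac12$, and Lemma 1 with $R=40/\bar\theta$ gives an interval $I=[a,b]$. Follow $\hat g$ until time $a$. Then switch on the noise $\sigma_k^Tdw=\ell g_{k+1}dw_1$, while the sensors continue to report $\hat g$. End the round at
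$$
t_e=b\wedge\inf\{t\ge a:|M_t|=20\},\qquad M_t=\ell\int_a^t\hat g_{k+1}\,dw_1.
$$

The input is unchanged, so $g_j=\hat g_j$ for $j>k$ and $g_k=\hat g_k+M$. For $j<k$,
$$
|g_j-\hat g_j|\le20|I|^{k-j}\le\bar\theta|\hat g_j|/2.
$$
By (3), and since $x_k$ has no sensor, the reports are admissible.

*Part II. Verification.* The variable $M_b$ is Gaussian with variance $A\ge h\ell^2\bar\theta/(7680k^5\ln8)$. For large $C_0$, we have $A\ge12^4$. Any Gaussian $X$ of variance $A$ satisfies
$$
\mathbb E|X|^{-1/2}\le A^{-1/4}+(2\pi A)^{-1/2}\int_{-\sqrt A}^{\sqrt A}|s|^{-1/2}ds\le3A^{-1/4}.
$$
If $|M_{t_e}|=20$, then $|g_k(t_e)|\ge16$. Otherwise $g_k(t_e)=\hat g_k(b)+M_b$. Hence $\mathbb E|g_k(t_e)|^{-1/2}\le\frac14+\frac14$, which gives (2). ∎

### C. Noise on the Measured State

For output feedback, only the entry $(1,2)$ remains. The controller sees this noise and reacts to it, so its input cannot be predicted. Lemma 2 overcomes this, because it holds for all intervals at once.

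**Theorem 3.** There is an absolute constant $C_0$ such that the following holds. Let $n\ge4$, $\mathcal M=\{1\}$, $(1,2)\in\mathcal S$, $\ell^2\ge h$ and $h\ell^2\bar\theta^2\ge C_0$. For every controller and every initial state with $x_2(0)\ne0$, there is an almost surely unbounded trajectory.

*Proof.* We use rounds with $k=2$. Let $\delta\in(0,\frac12)$ be an absolute constant fixed at the end, and put
$$
T=\frac{\ln4}h,\qquad q=\frac\ell2,\qquad \tau=\min\Big\{T,\frac\delta{4|g_3(0)|}\Big\},\qquad\varepsilon=\frac{8\sqrt T}{c\,\bar\theta q},
$$
with $c$ from Lemma 2. Taking $C_0$ large makes $\varepsilon$ and $T/q^2$ as small as we wish. Below, $C$ denotes absolute constants independent of $\delta$.

*Part I. Construction.* Choose $m\in\{3,4\}$ by a fair coin. In the first phase take $\theta_1=1$ and
$$
\sigma_1^Tdw=q\,dw_1,\qquad\sigma_m^Tdw=T^{-1/2}g_m\,dw_2,
$$
with no other noise. This is admissible while $g_2\ge\frac12$, since $T^{-1/2}\le\ell$.

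Let $\hat g_2,\dots,\hat g_n$ be the noise-free response to the input actually applied, from the same initial state. Define
$$
A_j(t)=\frac1T\int_0^t\hat g_j^2\,ds,\qquad L(t)=\frac{\bar\theta|g_1(t)|}4,\qquad\nu=\inf\Big\{t:\max_{j=3,4}L^{j-2}\sqrt{A_j}=64\Big\}.
$$
The first phase ends at $t_*=\nu\wedge\tau$. It is *aborted* earlier if $|g_2-1|$ reaches $\delta$.

If it ends at $\nu$, consider freezing the reported value at $g_1(\nu)$ on $[\nu,\nu+L(\nu)]$, with all noise off. The resulting input and state response $g^\circ$ can be computed at time $\nu$. If $|g_2^\circ|$ reaches $2$ in this interval, play this second phase until it does. Up to that time $|g_1-g_1(\nu)|\le2L(\nu)$, so the frozen report is admissible by (3). In all other cases, end the round with the first phase.

Every round ends with $|x_2/x_2(0)|\ge1-\delta$. Call it *won* if this ratio is at least $2$. A round is won if the second phase is played, or if the first phase lasts until $T$.

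*Part II. Change of measure.* Under a reference measure $\mathbb Q$, let the coin $m$ and the Brownian motions $B,w_2$ be independent. On all of $[0,\tau]$, set $g_1=g_1(0)+qB$, feed the corresponding output to the controller, and solve the linear equations for $g_2,\dots,g_n$. The input, $\hat g$, $A_j$ and $t_*$ are then functions of $B$ alone.

Define $\mathbb P$ by the Girsanov density $Z$ that gives $B$ the drift $g_2/q$ during the first phase. This constructs the round as a weak solution. Since $|g_2|\le2$ in that phase, $\mathbb E_{\mathbb Q}Z^2\le e^{4T/q^2}$. Therefore
$$
|\mathbb P(\text{won})-\mathbb Q(\text{won})|\le(e^{4T/q^2}-1)^{1/2}.\tag{4}
$$
We now work under $\mathbb Q$, conditionally on a path $B$ in the event of Lemma 2.

*Part III. The state $g_2$ barely moves before $t_*$.* Every interval $[t_*-s,t_*]$ contains a point where $L\ge\varepsilon^{-1}\sqrt{T\tau}\,(s/\tau)^{2/3}$. Since $A_j$ is nondecreasing and $t_*\le\nu$,
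$$
\sqrt{A_j(t_*-s)}\le64\Big[\frac{\varepsilon}{\sqrt{T\tau}}\Big(\frac\tau s\Big)^{2/3}\Big]^{j-2},\qquad j=3,4.\tag{5}
$$
Apply Cauchy–Schwarz on $[t_*-2s_i,t_*-s_i]$, where $s_i=2^{-i}t_*$. By (5),
$$
\int_0^{t_*}(t_*-t)|\hat g_4|\,dt\le\sum_{i\ge1}2s_i^{3/2}\sqrt{TA_4(t_*-s_i)}\le C\varepsilon^2\sum_{i\ge1}(s_i/\tau)^{1/6}\le C\varepsilon^2.
$$
Taylor's formula gives
$$
|\hat g_2(t)-1-g_3(0)t|\le C\varepsilon^2,\qquad t\le t_*.\tag{6}
$$
In particular $|\hat g_2-1|\le\delta/2$ on $[0,t_*]$ for small $\varepsilon$.

We claim that $\nu\le\tau$ or $t_*=T$. Otherwise $t_*=\tau<T$, so $|g_3(0)|\tau=\delta/4$. Then (6), followed by (5) with $j=3$, gives
$$
\delta/8-C\varepsilon^2\le|\hat g_2(\tau/2)-1|\le\sqrt{\tau TA_3(\tau/2)/2}\le C\varepsilon,
$$
which is false for small $\varepsilon$.

Next let $\Delta_j=g_j-\hat g_j$. Given $B$ and $m$, the function $\hat g_m$ is deterministic, and $d\Delta_m=T^{-1/2}(\hat g_m+\Delta_m)dw_2$. Thus $\mathbb E\Delta_m=0$, and
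$$
\tfrac d{dt}\mathbb E\Delta_m^2=\dot A_m+T^{-1}\mathbb E\Delta_m^2,\qquad\tfrac d{dt}\mathbb E\Delta_m^4\le12\dot A_m\mathbb E\Delta_m^2+12T^{-1}\mathbb E\Delta_m^4.
$$
Since $\tau\le T$, Gronwall's inequality yields
$$
A_m\le\mathbb E\Delta_m^2\le3A_m,\qquad\mathbb E\Delta_m^4\le CA_m^2.\tag{7}
$$
The error $\Delta_2$ is the $(m-2)$-fold integral of $\Delta_m$. By (5) and (7),
$$
\mathbb E\sup_{t\le t_*}|\Delta_2|\le\int_0^{t_*}s^{m-3}\sqrt{3A_m(t_*-s)}\,ds\le C\varepsilon.
$$
Hence the first phase is aborted with conditional probability at most $C\varepsilon/\delta$.

*Part IV. Probability of winning.* If $t_*=T$, the round is won unless it is aborted. Suppose instead that $\nu\le\tau$. With probability $\frac12$, the coin selects an index $m$ with $L^{m-2}\sqrt{A_m}=64$ at time $\nu$. Condition on this, and evaluate $L,A_m,\Delta_m$ at $\nu$.

The input under the frozen report depends only on $B$. Take the finite difference of order $m-2$ of $g_2^\circ$, at equally spaced points spanning $[\nu,\nu+L]$. It equals a function of $B$ plus $\Delta_3L$ if $m=3$, or plus $\Delta_4L^2/4$ if $m=4$. If $|g_2^\circ|<2$ throughout, this difference is less than $8$ in modulus. Consequently
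$$
|\Delta_m-\beta|<32L^{2-m}=\tfrac12\sqrt{A_m}\tag{8}
$$
for a number $\beta$ determined by $B$ and $m$.

By (7), the variable $X=(\Delta_m-\beta)^2$ satisfies $\mathbb EX\ge A_m+\beta^2$ and $\mathbb EX^2\le C(\mathbb EX)^2$. The Paley–Zygmund inequality gives $X\ge\mathbb EX/4$ with probability at least an absolute constant $c_0\in(0,1)$. On that event (8) fails, so $|g_2^\circ|$ reaches $2$.

Removing the conditioning, we obtain $\mathbb Q(\text{won})\ge\frac12(c_0/2-C\varepsilon/\delta)$. Fix $\delta$ so small that
$$
\rho:=(1-c_0/8)(1-\delta)^{-1/2}+(c_0/8)\,2^{-1/2}<1.
$$
For large $C_0$, (4) gives $\mathbb P(\text{won})\ge c_0/8$, and (2) follows. ∎

## V. Decentralized Event-triggered Control with a Sensor on Every State

We now show that the obstructions of Section IV disappear when every state has a sensor, even a very inaccurate one.

Consider $N$ subsystems of the form (1), with states $x^i$, pattern $\mathcal S_1$ and $\mathcal M=\{1,\dots,n\}$. Subsystem $i$ has an additional, possibly non-triangular, drift $F^i$ with $\|F^i\|\le\sum_j\hbar_{ij}\|x^j\|$.

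### A. Design of the Feedback and the Triggering Mechanism

For a function $V$ of $\check x_k$, let $H_k[V](\check x_k,x_{k+1})$ be the maximum of $\mathcal LV$ over the values of $f,\phi$ allowed by Assumptions 1 and 2 with pattern $\mathcal S_1$. Let $\mathcal D_k(\kappa)$ be the set of diagonal $k\times k$ matrices with diagonal entries in $[1/\kappa,\kappa]$. Call a function *regular* if it is positively homogeneous of degree one and smooth away from the origin.

**Lemma 4.** For every $k\le n$, $\kappa\ge1$ and $\lambda>0$, there are regular functions $V,\alpha$ on $\mathbb R^k$, with $V$ positive definite, such that
$$
H_k[V]\big(\xi,\,a\,\alpha(D\xi)\big)<-\lambda V(\xi)
$$
for all $\xi\ne0$, $a\in[1/\kappa,\kappa]$ and $D\in\mathcal D_k(\kappa)$.

*Proof.* See Appendix IV.

Given a desired rate $\lambda$, apply Lemma 4 with $k=n$, $\kappa=3/(1-\bar\theta)$ and rate $4\lambda$. Following the periodic triggering idea of [15], each subsystem acts only at multiples of a period $\tau$:

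1. Sensor $k$ replaces its last transmitted value $\bar y_k$ by $y_k$ if $|\bar y_k-y_k|>|y_k|/2$.
2. The controller computes $v=\alpha(\bar y)$ and replaces the held input $u$ by $v$ if $|u-v|>|v|/2$.

After each check, $u=a\,\alpha(Dx)$ for some $a$ and $D$ allowed by Lemma 4.

### B. Stability Analysis

**Theorem 4.** For all $n,h,\ell,\lambda$ and $\bar\theta<1$, there are $\tau,\hbar^*,C>0$, independent of $N$, such that the following hold whenever $\max_j\sum_i\hbar_{ij}\le\hbar^*$:

- i) $\mathbb E\sup_{s\ge t}\sum_i\|x^i(s)\|\le Ce^{-\lambda t}\sum_i\|x^i(0)\|$. In particular, the controller stabilizes the network.
- ii) Successive transmissions on each channel are at least $\tau$ apart.

*Proof.* Claim ii) holds by construction. We prove i) in two parts.

*Part I. One subsystem over one period.* Let $\xi=x(0)$ and $J=\mathbb E\int_0^\tau\|F\|\,dt$. The held input satisfies $|u|\le C\|\xi\|$. For a stopping time $\nu\le\tau$, the Burkholder–Davis–Gundy inequality gives
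$$
\mathbb E\sup_{\nu\le t\le\tau}\|x(t)-x(\nu)\|\le C\sqrt\tau\,\mathbb E\big[(\|x(\nu)\|+\|\xi\|)\mathbf 1_{\nu<\tau}\big]+2J.\tag{9}
$$
Here $\tau$ is small enough to absorb a term equal to $C\sqrt\tau$ times the left side, which is finite by linear growth.

Suppose $\xi\ne0$. By compactness and homogeneity, there is a fixed $\epsilon\in(0,\frac12)$ such that $H_n[V](x,u)\le-4\lambda V(\xi)$ whenever $\|x-\xi\|\le\epsilon\|\xi\|$. Let $\nu$ be the exit time from this ball, capped at $\tau$. Before $\nu$, all coefficients other than $F$ are bounded by $C\|\xi\|$. Doob's and Markov's inequalities give
$$
p:=\mathbb P(\nu<\tau)\le C\tau+CJ/\|\xi\|.
$$
Use Itô's formula up to $\nu$, and then (9) and the Lipschitz continuity of $V$. For small $\tau$,
$$
\mathbb EV(x(\tau))\le\big(1-4\lambda\tau(1-p)\big)V(\xi)+C\sqrt\tau\,\|\xi\|p+CJ\le(1-2\lambda\tau)V(\xi)+CJ.\tag{10}
$$
For $\xi=0$, the last bound follows directly from (9).

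*Part II. The network.* Applying (9) with $\nu=0$ to each subsystem gives
$$
\sum_iJ_i\le\tau\hbar^*\Big(C\sum_i\|\xi^i\|+2\sum_iJ_i\Big).
$$
For small $\hbar^*$, summing (10) therefore yields $\mathbb E\sum_iV(x^i(\tau))\le(1-\lambda\tau)\sum_iV(\xi^i)$. Iterate this conditionally, bound the supremum over each period by (9), and sum the geometric series. Since $V$ is comparable to the norm, i) follows. ∎

**Remark 2.** Some bound on the coupling is unavoidable, here and in [1]. A coupling of gain one can cancel $x_2$ in the first equation and freeze $x_1$.

**Remark 3.** Theorem 4 has no mean-square analogue. If $f_k=hx_k$, $\phi_k^Tdw=\ell x_{k+1}dw_1$ and second moments are locally integrable, then $\frac d{dt}\mathbb Ex_k^2\ge(2h-\ell^{-2})\mathbb Ex_k^2$. This classical obstruction [5] thus cannot replace the arguments of Section IV.

## VI. Characterization of the Tolerable Patterns

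We can now state the main result.

**Theorem 5.** Fix $\bar\theta\in(0,1)$. For the controllers and uncertainties of Section II:

- i) With output feedback and $n\ge4$, a pattern is tolerable if and only if it is empty. For $n=2,3$, every tolerable pattern is contained in $\{(1,2)\}$.
- ii) With a sensor on every state, a pattern is tolerable if and only if it is contained in $\mathcal S_1$.
- iii) The pattern $\mathcal S_1$ is tolerable if and only if every state has a sensor.

*Proof.* Sufficiency follows from Lemma 3 and from Theorem 4 with $N=1$. For necessity, fix any $h>0$ and take $\ell$ large. Theorem 1 excludes every entry outside $\mathcal S_1$. Theorem 2 excludes $(k,k+1)$ when $k\notin\mathcal M$. Theorem 3 excludes $(1,2)$ under output feedback when $n\ge4$. ∎

## VII. Conclusion

For deterministic controllers and adapted uncertainty of arbitrary intensity, the triangular diffusion condition of [1] is exactly what output feedback requires in order $n\ge4$. Any positive sensitivity error is enough to enforce it. Sensing every state gains one superdiagonal and nothing further. We have not settled the entry $(1,2)$ under output feedback for $n=2,3$, nor the cases of privately randomized controllers and of sensitivities fixed in advance.

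## Appendix I

*Proof of Lemma 1.* By Rolle's theorem, $g_j$ has at most $k-j$ zeros. These zeros cut $[0,t_1]$ into at most $k^2$ intervals. One of them, $J$, satisfies $\int_J|g_{k+1}|\,dt\ge1/(2k^2)$.

Let $d(t)$ be the distance from $t$ to the endpoints of $J$. For $j<k$, the function $|g_j|$ is monotone on $J$, with derivative of modulus $|g_{j+1}|$. Integrating from the endpoint where it is smaller, downward induction from $g_k\ge\frac12$ gives
$$
|g_j(t)|\ge\frac{d(t)^{k-j}}{2(k-j)!}.
$$

Put $Q=\lceil2kR\rceil\le3kR$. For each $i\ge1$, the set $\{2^{-i-1}|J|\le d\le2^{-i}|J|\}$ consists of one interval in each half of $J$. Cut each into $Q$ equal pieces. On every piece $I$ we have $d\ge Q|I|$, so
$$
|g_j|\ge\tfrac12(Q/k)^{k-j}|I|^{k-j}\ge R|I|^{k-j}.
$$
Moreover, $\sum_I\sqrt{|I|}=2\sqrt{Q|J|}\sum_{i\ge1}2^{-(i+1)/2}<4\sqrt{Qt_1}$. By Cauchy–Schwarz,
$$
\frac1{2k^2}\le\sum_I\sqrt{|I|}\,\Big(\int_Ig_{k+1}^2\,dt\Big)^{1/2}.
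$$
Hence some piece has $\int_Ig_{k+1}^2\,dt\ge1/(64k^4Qt_1)$. ∎

## Appendix II

*Proof of Lemma 2.* By scaling, take $\tau=1$. Split a dyadic interval of length $2^{-i}$ into $N_i=\lfloor2^{i/3}\rfloor$ equal parts. The increments over these parts are independent, with standard deviation at least $2^{-2i/3}$. All of them have modulus at most $b\,2^{-2i/3}$ with probability at most $b^{N_i}$.

For small $b$, we have $\sum_{i\ge0}2^ib^{N_i}\le\frac12$. Every interval contains a dyadic interval of at least a quarter of its length, so $c=b/4$ works. ∎

## Appendix III

*Proof of Lemma 3.* A real rational function $G$ is the complementary sensitivity of a strictly proper stabilizing controller for $s^{-n}$ exactly when $G$ is stable, $G=O(s^{-n-1})$ at infinity, and $1-G=O(s^n)$ at zero. Take one such $G_0$. Then $G(s)=M^{-1}\sum_{i=1}^MG_0(s/b^i)$ has the same three properties.

For large $b$, at each frequency all but at most one of the values $G_0(s/b^i)$ lie within $1/M$ of $0$ or $1$. Thus $\|G\|_\infty\le1+(1+\|G_0\|_\infty)/M<1/\bar\theta$ for large $M$. By the bounded real lemma, the loop has a strict quadratic Lyapunov function $V$ common to all $|\theta_1-1|\le\bar\theta$.

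Start this controller at rest, run it $\Gamma\ge1$ times faster, and multiply its output by $\Gamma^n$. In the coordinates $x_k/\Gamma^{k-1}$, the nominal vector field is multiplied by $\Gamma$, while the triangular bounds on $f$ and $\phi$ are preserved. Hence $\mathcal LV\le-V$ for large $\Gamma$. Then $e^tV$ is a nonnegative supermartingale, which proves stabilization. ∎

## Appendix IV

*Proof of Lemma 4.* We use induction on $k$. For $k=1$, take $V=|\xi|$ and $\alpha=-K\xi$ with $K>\kappa^2(h+\lambda)$.

For the step, take $V,\alpha$ for $(k,\kappa^2,\lambda)$. Write $x=(\xi,s)\in\mathbb R^{k+1}$, $z=s-\alpha(\xi)$, $\mathcal D=\mathcal D_{k+1}(\kappa)$ and $Z_\epsilon=\{|z|\le\epsilon\|\xi\|\}$. Constants $C$ below are independent of two parameters $K,\Lambda\ge1$.

*Part I. The feedback.* Points of $\mathcal D\mathcal DZ_0$ satisfy $s=a\,\alpha(D\xi)$ with $a$ and $D$ allowed by the induction hypothesis. By compactness, there are $\epsilon,c_1>0$ such that
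$$
H_k[V](\xi,s)+\lambda V(\xi)\le-c_1\|x\|,\qquad\|x\|\le C\|\xi\|\tag{11}
$$
at all nonzero points of the cone $\mathcal T=\mathcal D\mathcal DZ_{2\epsilon}$.

Choose $\beta$ with values in $[0,1]$, smooth away from the origin and homogeneous of degree zero, which vanishes near $\mathcal DZ_\epsilon\setminus\{0\}$ and equals $1$ outside $\mathcal DZ_{2\epsilon}$. Define the regular functions
$$
\omega(x)=\frac{\|x\|^2}{\sqrt{\|\xi\|^2+e^{-4\Lambda}s^2}},\qquad\alpha^+(x)=-K\beta(x)\,\mathrm{sgn}(z)\,\omega(x).
$$
Let $v=a\,\alpha^+(Dx)$, where $a\in[1/\kappa,\kappa]$ and $D\in\mathcal D$. Then:

- (a) If $x\in Z_\epsilon$, then $v=0$.
- (b) Always $v\,z(x)\le0$. Indeed, if $v\ne0$, the connected set $\mathcal DDx$ avoids $Z_\epsilon$. It contains both $x$ and $Dx$, so $z$ has the same sign at these points.
- (c) If $x\notin\mathcal T$, then $\beta(Dx)=1$, so $K\kappa^{-4}\omega(x)\le|v|\le K\kappa^4\omega(x)$.

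*Part II. Decrease on $\mathcal T$.* Let $\psi\ge0$ be smooth, with $\psi(r)=|r|$ for $|r|\ge\epsilon$. For $\xi\ne0$, put $\Psi=\|\xi\|\psi(z/\|\xi\|)$ and $W_0=V(\xi)+\eta\Psi$.

On $Z_\epsilon$, (a) gives $H_{k+1}[\Psi](x,v)\le C\|x\|$. On $\mathcal T\setminus Z_\epsilon$, we have $\Psi=|z|$, whose second derivatives involving $s$ vanish. The noise of the last equation then contributes nothing, and (b) gives the same bound. By (11), we can fix $\eta>0$, independent of $K$ and $\Lambda$, so that $H_{k+1}[W_0]<-\lambda W_0$ on $\mathcal T\setminus\{0\}$.

*Part III. Decrease outside $\mathcal T$.* We must smooth $W_0$ near $\xi=0$. Take a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$
\chi=\chi_0\big(\Lambda^{-1}\ln(|s|/\|\xi\|)\big),\qquad W=\chi W_0+(1-\chi)\eta|s|.
$$
Then $W$ is regular and positive definite. For large $\Lambda$, it equals $W_0$ near $\mathcal T\setminus\{0\}$, and $\mathrm{sgn}\,z=\mathrm{sgn}\,s$ wherever $\chi<1$. Outside $\mathcal T$ we therefore have
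$$
W=\eta\,\mathrm{sgn}(z)\,s+\chi\cdot\big(V(\xi)-\eta\,\mathrm{sgn}(z)\,\alpha(\xi)\big).
$$
For $1\le i+j\le2$, the cutoff satisfies $\|\partial_s^i\nabla_\xi^j\chi\|\le C\Lambda^{-1}|s|^{-i}\|\xi\|^{-j}$, and these derivatives vanish unless $|s|\ge\|\xi\|$. On the support of $\chi$, the weight $\omega$ is within a factor $\sqrt2$ of $\|x\|^2/\|\xi\|$. Also $\omega\ge\|x\|$ everywhere. Hence $W\le C\omega$, $\|\nabla W\|\le C$, and
$$
|\partial_sW-\eta\,\mathrm{sgn}\,z|\le\frac C\Lambda,\quad\|\nabla_\xi^2W\|\le\frac{C\omega}{\|x\|^2},\quad\|\partial_s\nabla_\xi W\|\le\frac C{\Lambda\|x\|},\quad|\partial_s^2W|\le\frac C{\Lambda\omega}.
$$
The drift and diffusion of $\xi$ are at most $C\|x\|$, and the diffusion of $s$ is at most $CK\omega$. With (b) and (c), this gives
$$
H_{k+1}[W](x,v)+\lambda W\le\omega\,\big(C-\eta K\kappa^{-4}+CK^2/\Lambda\big).
$$
The right side is negative if we choose first $K$ and then $\Lambda$ large. The pair $(W,\alpha^+)$ completes the induction. ∎
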